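# A converse exponential inequality for negatively associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider bounded, centred, negatively associated and covariance invariant sequences with long-run variance $\sigma^2>0$. The covariance at lag $k$ is assumed to be $O(k^{-1}e^{-g(k)})$, where $g$ satisfies mild regularity conditions. We prove that $\mathrm P(S_n\ge x\sigma\sqrt n)=\exp\{-(1+o(1))x^2/2\}$ when $x\to\infty$ and $x^2=o(g(n))$. For sublinear $g$, strictly stationary examples show that this range has the best possible order. For covariances $O(k^{-\lambda})$, the normal approximation of the tail at $x^2=\beta\log n$ holds if $\beta<2(\lambda-1)$ and can fail if $\beta>2(\lambda-1)$. A constant factor further out, the tail can vanish. A covariance invariant example satisfies a deterministic bound $|S_n|\le C\sqrt{n\log n}$ for all $n\ge2$, and for each large $n$ there is a strictly stationary example satisfying it at that $n$.

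**AMS 2000 subject classifications:** Primary 60F10, 60E15; secondary 60F15, 60G10.

**Keywords and phrases:** Converse exponential inequality, Covariance function, Moderate deviations, Negative association.

**Contents**

1. Introduction
2. Definitions, notations and formulation of main results
3. Preliminary results
4. Examples

References

## 1. Introduction

An exponential inequality bounds a deviation probability from above, and a converse inequality tells us how much room for improvement is left. Adapting the method used by Ioannides and Roussas [7] for positively associated variables, Jabbari, Jabbari and Azarnoosh [8] obtained the bound $C_0\exp(-cr_n\varepsilon_n^2)$ for deviations of size $\varepsilon_n$ of a mean of bounded, negatively associated (NA) random variables (r.v.'s). Their $r_n$ depends on the covariance function. It has order $(n^2/\log n)^{1/3}$ for geometric decay and $\log n$ for polynomial decay. For upper bounds this dependence is unnecessary, since Hoeffding's inequality holds for NA variables and allows $r_n=n$; see Shao [16]. There remains the possibility that negative dependence makes the tails much thinner than the variance predicts. We show that it can, and that the covariance function determines where this may begin.

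Negative association was studied systematically by Joag-Dev and Proschan [10]. For stationary NA sequences, Newman's central limit theorem [13] and the law of the iterated logarithm of Shao and Su [17] need no rate of decay. The closest results known to us on lower bounds further in the tail concern other kinds of dependence. Merlevède, Peligrad and Rio [11] proved the moderate deviation principle for bounded, geometrically strongly mixing sequences, up to $o(\sqrt n/(\log n\log\log n))$ standard deviations, and treated stretched exponential rates in [12]. Çağın, Oliveira and Torrado [2] and Sreehari [18] obtained normal tail asymptotics in logarithmic zones under positive association. We know of no earlier determination of the range of such results under negative association.

Section 2 lists the assumptions and states four theorems. Section 3 contains the lemmas and the proofs. The converse inequality rests on Lemma 3.1, which bounds the relative error in factorizing the expectation of a product. The examples come from two constructions: Gaussian noise corrected by its own moving averages, and a random walk conditioned to stay between barriers. Section 4 applies the theorems to three classes of covariances. Unless stated otherwise, limits are taken as $n\to\infty$.

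## 2. Definitions, notations and formulation of main results

**Definition 2.1.** A family of r.v.'s $\{X_i\}$ is NA if
$$Cov\big(f_1(X_i,i\in A),\,f_2(X_j,j\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $f_1,f_2$ for which the covariance exists.

**Definition 2.2.** A function $g:[1,\infty)\to(0,\infty)$ is *admissible* if $g(t)$ is nondecreasing, $g(t)/t$ is nonincreasing, and the sequence
$$w(k)=k^{-1}e^{-g(k)},\qquad k\ge1,$$
is summable.

Since $e^{-g(n)}\log n\le\sum_{k\le n}w(k)$, an admissible function satisfies
$$g(n)\ge\log\log n-O(1).\tag{2.1}$$

**Assumptions**

**(A1)** The r.v.'s $\{X_i,i\ge1\}$ are NA, $\mathrm EX_i=0$ and $|X_i|\le M$.

**(A2)** They are covariance invariant, that is, $Cov(X_i,X_{i+k})=c(k)$ for $i\ge1$, $k\ge0$, and
$$\sigma^2=c(0)+2\sum_{k\ge1}c(k)>0.$$

**(A3)** For an admissible $g$ and a constant $K$, we have $|c(k)|\le Kw(k)$ for $k\ge1$.

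**Remark 2.1.** The series in (A2) always converges, because $c(k)\le0$ for $k\ge1$ and variances of sums are nonnegative. The condition $|c(k)|=O(k^{-\lambda})$, $\lambda>1$, is (A3) with $g(t)=(\lambda-1)(1+\log t)$.

Write $S_n=X_1+\dots+X_n$, and let $\Phi$ be the standard normal distribution function. The converse inequality is the left-hand side of (2.2).

**Theorem 2.1.** *Assume (A1)–(A3). For every $\eta>0$ there is $\delta>0$, depending only on $\eta,M,K,g$ and a lower bound for $\sigma$, such that*
$$e^{-(1+\eta)x^2/2}\le \mathrm P(S_n\ge x\sigma\sqrt n)\le e^{-(1-\eta)x^2/2}\tag{2.2}$$
*whenever $x>0$ and $1/\delta\le x^2\le\delta g(n)$.*

Beyond a constant multiple of $g(n)$, the exponent can be larger by any prescribed factor.

**Theorem 2.2.** *Let $g$ be admissible with $g(n)=o(n)$, and let $B>0$. There are constants $a,C>0$ and a strictly stationary sequence satisfying (A1)–(A3), with $c(k)=-aw(k)$ for all $k\ge1$, such that for all large $n$*
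$$\mathrm P(S_n\ge x\sigma\sqrt n)\le e^{-Bx^2},\qquad C\sqrt{g(n)}\le x\le\sqrt n.\tag{2.3}$$

For polynomial decay we find the exact constant at which normal behaviour can end.

**Theorem 2.3.** *Let $\lambda>1$ and $\beta>0$.*

*(a) If $\beta<2(\lambda-1)$, then every sequence satisfying (A1), (A2) and $|c(k)|=O(k^{-\lambda})$ has*
$$\frac{\mathrm P(S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}\to1\qquad\text{uniformly for }1\le x\le\sqrt{\beta\log n}.$$

*(b) If $\beta>2(\lambda-1)$, there are $a_0<0$, $\eta>0$ and a strictly stationary sequence satisfying (A1) and (A2), with $c(k)=a_0k^{-\lambda}$ for $k\ge1$, such that for all large $n$*
$$\mathrm P\big(S_n\ge\sigma\sqrt{\beta n\log n}\big)\le n^{-(1+\eta)\beta/2}.$$

Theorem 2.1 implies that $\operatorname{ess\,sup}S_n\ge\sigma\sqrt{\delta ng(n)}$ for large $n$. This order is attained whenever $\liminf g(n)/\log n>0$.

**Theorem 2.4.** *(a) For every admissible $g$ there are a constant $C$ and a sequence satisfying (A1)–(A3), with $c(k)$ nondecreasing for $k\ge1$, such that almost surely*
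$$|S_n|\le C\sqrt{n\,(g(n)+\log n)}\qquad\text{for all }n\ge1.$$

*(b) For every $\lambda>1$ there is a constant $C$ with the following property. For each large $n$ there is a strictly stationary sequence, depending on $n$, which satisfies (A1) and (A2) with $M=1$, $\sigma\ge1/2$ and $|c(k)|\le k^{-\lambda}$ for all $k\ge1$, and for which $|S_n|\le C\sqrt{n\log n}$ almost surely.*

## 3. Preliminary results

We use the standard closure properties of negative association; see [10, 13]. It is preserved by nondecreasing functions of disjoint sets of variables, by a change of all signs, by unions of independent families, and by convergence of finite-dimensional distributions. It suffices to check it on smooth functions with bounded gradient.

We also use a domination device of Newman [13]. Suppose $f$ and $F$ depend on one set of NA variables, $G$ depends on a disjoint set, and $F-f$ and $G$ are nondecreasing. Then
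$$-Cov(f,G)\le-Cov(F,G).\tag{3.1}$$
In particular, applying nondecreasing $\ell$-Lipschitz functions to two NA variables multiplies their absolute covariance by at most $\ell^2$.

Finally, if $\xi_i$ are NA and $\theta\in\mathbb R$, then
$$\mathrm Ee^{\theta\sum\xi_i}\le\prod\mathrm Ee^{\theta\xi_i}\le\exp\Big(\frac{\theta^2}2\sum M_i^2\Big),\tag{3.2}$$
where the second inequality requires $\mathrm E\xi_i=0$ and $|\xi_i|\le M_i$. Throughout, $\tau_T(y)=\max(-T,\min(y,T))$.

**Lemma 3.1.** *Let $Y_1,\dots,Y_r$ be NA with values in $[1,e^{1/8}]$. Suppose that $|Cov(Y_i,Y_j)|\le\epsilon e^{-3|i-j|}$ for $i\ne j$, where $0\le\epsilon<1$. Then*
$$\mathrm E\prod_{i=1}^rY_i\ge(1-\epsilon)^r\prod_{i=1}^r\mathrm EY_i.$$

*Proof.* Put $P_k=Y_k\cdots Y_r$, with $P_k=1$ for $k>r$. The means $\mu_k=\mathrm EP_k$ are nonincreasing in $k$. Let $\gamma\ge0$ be the smallest number such that
$$-Cov(Y_j,P_k)\le\gamma e^{-(k-j)}\mu_k\qquad\text{for all }j<k.\tag{3.3}$$
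It is finite, since the left-hand side vanishes for $k>r$.

Fix $j<k\le r$. For $k\le l\le r$ write $t=l-j$ and $l'=l+3t$. Since $l'-k\le4t$, we have $\partial P_k/\partial Y_l\le e^{t/2}P_{l'}$ on the cube $[1,e^{1/8}]^r$. Hence $\sum_{l=k}^re^{t/2}Y_lP_{l'}-P_k$ is nondecreasing on that cube, and (3.1) gives
$$-Cov(Y_j,P_k)\le-\sum_{l=k}^re^{t/2}Cov(Y_j,Y_lP_{l'}).\tag{3.4}$$

By negative association, $\mathrm E(Y_lP_{l'})\le\mu_{l'}\mathrm EY_l$. Therefore
$$-Cov(Y_j,Y_lP_{l'})\le-\mu_{l'}Cov(Y_j,Y_l)-Cov(Y_jY_l,P_{l'}).$$
The first term on the right is at most $\epsilon e^{-3t}\mu_{l'}$. The function $e^{1/8}(Y_j+Y_l)-Y_jY_l$ is nondecreasing on the cube. So, by (3.1) and (3.3), the second term is at most
$$e^{1/8}\gamma(e^{-4t}+e^{-3t})\mu_{l'}\le2\gamma e^{-3t}\mu_{l'}.$$

Substituting in (3.4) and using $\mu_{l'}\le\mu_k$, we obtain
$$-Cov(Y_j,P_k)\le(\epsilon+2\gamma)\mu_k\sum_{t\ge k-j}e^{-5t/2}\le\tfrac14(\epsilon+2\gamma)e^{-(k-j)}\mu_k.$$
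Minimality of $\gamma$ gives $\gamma\le(\epsilon+2\gamma)/4$, so $\gamma\le\epsilon/2$. Now (3.3) with $k=j+1$ yields
$$\mu_j\ge(\mathrm EY_j-\epsilon)\mu_{j+1}\ge(1-\epsilon)\mu_{j+1}\mathrm EY_j,$$
and the lemma follows by iteration. ∎

**Remark 3.1.** Lemma 3.2 of [8] bounds the factorization error by the covariances times the supremum of the product. In Lemma 3.1 the supremum is replaced by the expectation. This lets us use adjacent blocks, with no gaps between them.

**Lemma 3.2.** *Assume (A1)–(A3). For every $\eta>0$ there is $\delta>0$, depending only on $\eta,M,K,g$, such that*
$$\Big|\log\mathrm Ee^{\theta S_n}-\tfrac12\sigma^2\theta^2n\Big|\le\eta\theta^2n$$
*whenever $n\ge1/\delta$ and $\theta^2n\le\delta g(n)$.*

*Proof.* We may assume $\theta>0$. Fix $\epsilon\in(0,1/2)$. We shall choose large constants $D$ and $T$, and then a small $\delta$. Constants in $O(\cdot)$ depend only on $M$. Set
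$$p=\lceil Dn/g(n)\rceil,\qquad r=\lfloor n/p\rfloor,\qquad s=\theta\sqrt p.$$
Then $p\ge D/g(1)$ and $s^2\le\delta(D+g(1))$. For fixed $D$, taking $\delta$ small makes $s$ as small and $r$ as large as we wish.

Let $U_1,\dots,U_r$ be the sums over successive blocks of length $p$, divided by $\sqrt p$. Let $U_{r+1}$ be the remainder of $S_n$, also divided by $\sqrt p$. These r.v.'s are NA, $\theta S_n=s\sum_{i\le r+1}U_i$, and $\mathrm Ee^{tU_i}\le e^{M^2t^2/2}$ for all real $t$.

Put $\omega_p=\sum_{k\ge1}\min(k/p,1)|c(k)|$. By (A3), $\omega_p\to0$ uniformly as $D\to\infty$. For the complete blocks we have $Var\,U_i=\sigma^2+2\omega_p$ and $|Cov(U_i,U_{i+1})|\le\omega_p$. For $t\ge2$ and $i+t\le r$,
$$|Cov(U_i,U_{i+t})|\le Kp\,w((t-1)p)\le Ke^{-g((t-1)p)}\le Ke^{-D(t-1)},$$
because $g(u)\ge ug(n)/n$ for $u\le n$. We can thus fix $D$ so that, for distinct $i,j\le r$,
$$|Var\,U_i-\sigma^2|\le\epsilon,\qquad|Cov(U_i,U_j)|\le\epsilon e^{-3|i-j|}.\tag{3.5}$$

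For $i\le r$ let $V_i=\tau_T(U_i)-\mathrm E\tau_T(U_i)$ and $R_i=U_i-V_i$, and put $R_{r+1}=U_{r+1}$. Each of these is a nondecreasing function of the corresponding $U_i$. Fix $T$ so that $Var\,R_i\le\epsilon^2$ for $i\le r$. Then $Var\,V_i=\sigma^2+O(\epsilon)$.

If $\xi$ is any of $U_i,V_i,R_i$, then $\mathrm E\xi=0$ and $|\xi|\le|U_i|+M$. Taylor's formula gives
$$\log\mathrm Ee^{t\xi}=\tfrac12t^2Var\,\xi+O(|t|^3),\qquad|t|\le1.\tag{3.6}$$
By (3.2), (3.5) and (3.6), for small $\delta$,
$$\log\mathrm Ee^{\theta S_n}\le rs^2\big(\sigma^2/2+O(\epsilon)\big).$$

For the lower bound put $s'=(1-\epsilon)s$ and $Y_i=\exp\{s'(\tau_T(U_i)+T)\}$. For small $\delta$, the r.v. $Y_i$ lies in $[1,e^{1/8}]$ and is a nondecreasing $2s$-Lipschitz function of $U_i$. By (3.5), Lemma 3.1 applies with $4s^2\epsilon$ in place of $\epsilon$. Hence
$$\log\mathrm Ee^{s'\sum V_i}\ge\sum_{i\le r}\log\mathrm Ee^{s'V_i}+r\log(1-4s^2\epsilon)\ge rs^2\big(\sigma^2/2-O(\epsilon)\big).$$
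Hölder's inequality gives
$$\log\mathrm Ee^{s'\sum V_i}\le(1-\epsilon)\log\mathrm Ee^{\theta S_n}+\epsilon\log\mathrm Ee^{-(s'/\epsilon)\sum R_i}.$$
By (3.2) and (3.6), the last term is at most
$$rs^2\Big\{\frac\epsilon2+\frac{M^2}{2\epsilon r}+O(s/\epsilon^2)\Big\}\le\epsilon rs^2$$
for small $\delta$. Thus $\log\mathrm Ee^{\theta S_n}=rs^2(\sigma^2/2+O(\epsilon))$. Since $rs^2\le\theta^2n\le(r+1)s^2$, the lemma follows. ∎

We next construct the sequences for Theorems 2.2 and 2.3(b). Fix an admissible $g$ and an integer $T\ge2$. For $m\ge T$ let
$$L_m=\lceil e^{\sqrt m}\rceil,\qquad\varepsilon_m=\Big(\frac{2g(L_m)+4\log m}{L_m}\Big)^{1/2},$$
and put $a=\sum_{m\ge T}m^{-2}$. For $z\in\mathbb R^{\mathbb Z}$ define
$$A_{j,m}(z)=\frac1{L_m}\sum_{k=1}^{L_m}z_{j-k},\qquad h_j(z)=\sup_{m\ge T}\big(A_{j,m}(z)-\varepsilon_m\big)^+,\qquad Y_j(z)=z_j-h_j(z).$$
Thus $z_j$ is lowered whenever one of the preceding averages is unusually large.

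Let $W=(W_j)_{j\in\mathbb Z}$ be independent standard normal r.v.'s. Then
$$\mathrm P(A_{j,m}(W)>\varepsilon_m)\le m^{-2}e^{-g(L_m)}.\tag{3.7}$$
Almost surely, therefore, only finitely many terms in the supremum are positive.

The next proof uses Gaussian interpolation, as in the treatment of normal vectors by Joag-Dev, Perlman and Pitt [9].

**Lemma 3.3.** *The sequence $\tau_T(Y_j(W))$ is strictly stationary and NA. Its covariance at lag $k\ge1$ lies in $[-aw(k),0]$.*

*Proof.* Stationarity is clear. By bounded convergence we may restrict the supremum to finitely many $m$. Then $Y_j$ is a piecewise linear Lipschitz function of finitely many coordinates.

Let $i<j$ and $d=j-i$, and let $e_l$ denote the coordinate vectors. For $z,z'$ outside a null set,
$$\nabla Y_i(z)=e_i-\sum_{k\ge1}\alpha_ke_{i-k},\qquad\nabla Y_j(z')=e_j-\sum_{k\ge1}\beta_ke_{j-k}.$$
Each of the sequences $\alpha,\beta$ is either zero or of the form $L_m^{-1}1\{k\le L_m\}$. In particular $\sum\alpha_k\le1$ and $\beta$ is nonincreasing. Hence
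$$\langle\nabla Y_i(z),\nabla Y_j(z')\rangle=-\beta_d+\sum_{k\ge1}\alpha_k\beta_{k+d}\in[-\beta_d,0].\tag{3.8}$$

For Lipschitz $F,G$ and an independent copy $W'$ of $W$, we have the identity (see [6])
$$Cov(F(W),G(W))=\int_0^1\mathrm E\big\langle\nabla F(W),\nabla G\big(uW+\sqrt{1-u^2}\,W'\big)\big\rangle\,du.$$
Take for $F$ and $G$ smooth nondecreasing functions, with bounded gradient, of disjoint sets of the $Y_j$. By the chain rule and (3.8), the integrand is nonpositive. So the $Y_j(W)$ are NA.

The same identity, together with (3.8) and (3.7), gives
$$|Cov(Y_i(W),Y_j(W))|\le\mathrm E\beta_d\le\sum_{m\ge T:\,L_m\ge d}m^{-2}w(L_m)\le aw(d).$$
Applying $\tau_T$ preserves both conclusions. ∎

We now adjust the covariances to their prescribed values. Put
$$r(k)=aw(k)+Cov\big(\tau_T(Y_0(W)),\tau_T(Y_k(W))\big)\in[0,aw(k)],\qquad\kappa^2=\pi a\sum_{k\ge1}w(k).$$
Let $(G_j)$ be a centred stationary Gaussian sequence, independent of $W$, with unit variance and correlations $-\sin(\pi r(k)/2\kappa^2)$ for $k\ge1$. It exists because the absolute values of these correlations sum to at most $1/2$. It is NA because they are nonpositive [10]. Define
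$$X_j=\tau_T(Y_j(W))-\mathrm E\tau_T(Y_j(W))+\kappa\,\mathrm{sign}\,G_j.\tag{3.9}$$
This sequence is bounded, centred, strictly stationary and NA. By the arcsine formula the last term has covariance $-r(k)$ at lag $k$, so $c(k)=-aw(k)$.

As $T\to\infty$, both $a$ and $\kappa$ tend to zero. Also $h_0(W)\to0$ almost surely and in $L^2$, since it is dominated by $\sup_L|W_{-1}+\dots+W_{-L}|/L$, which is square integrable by Doob's inequality. Consequently
$$\sigma\to1\qquad\text{as }T\to\infty.\tag{3.10}$$
In particular, (A1)–(A3) hold for large $T$.

**Lemma 3.4.** *There are numbers $\omega_T$, tending to zero as $T\to\infty$, with the following property. For the sequence (3.9), suppose that $\mathrm P(S_n\ge y)=e^{-H}>0$. Let $m\ge T$ and $J\subset\{1,\dots,n\}$, and define $v\in\ell^2(\mathbb Z)$ by*
$$\langle v,z\rangle=\sum_{j=1}^nz_j-\sum_{j\in J}A_{j,m}(z).$$
*Then*
$$y\le\sqrt{2H}\,\big(\|v\|_2+\omega_T\sqrt n\big)+|J|\big(\varepsilon_m+L_m^{-1/2}\big)+72H/T.\tag{3.11}$$

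*Proof.* Let $\mathcal E=\{S_n\ge y\}$, so that $y\le\mathrm E(S_n\mid\mathcal E)$. By Jensen's inequality and (3.2), for every $\theta>0$,
$$\theta\,\mathrm E\Big(\sum_{j\le n}\mathrm{sign}\,G_j\,\Big|\,\mathcal E\Big)\le H+n\theta^2/2.$$
Thus the last term of (3.9) contributes at most $\kappa\sqrt{2nH}$ to $\mathrm E(S_n\mid\mathcal E)$.

The conditional law of $W$ given $\mathcal E$ has density at most $e^H$, and hence relative entropy at most $H$. Talagrand's inequality [19] states that the quadratic transport cost from the standard Gaussian product measure is at most twice the relative entropy. So there is a coupling in which $\tilde W=W+\Delta$ has this conditional law and $\mathrm E\|\Delta\|_2^2\le2H$. It remains to bound $\sum_{j\le n}\mathrm E\Gamma_j$, where
$$\Gamma_j=\tau_T(Y_j(\tilde W))-\tau_T(Y_j(W)).$$

Put
$$D_j=|\Delta_j|+\sup_{L\ge1}\frac1L\sum_{k=1}^L|\Delta_{j-k}|,\qquad\ell_j=\Delta_j-1_J(j)A_{j,m}(\Delta).$$
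Then $|\Gamma_j|\le D_j$ and $|\ell_j|\le D_j$. The one-sided Hardy–Littlewood maximal operator has norm at most $2$ on $\ell^2$, so $\|D\|_2\le3\|\Delta\|_2$.

Let $B_j$ be the event that $h_j(W)>0$ or $|W_j|>T/2$. By (3.7), its probability is at most $q=a+\mathrm P(|W_0|>T/2)$. If $B_j$ fails and $D_j\le T/2$, then neither truncation acts, and
$$\Gamma_j=\Delta_j-h_j(\tilde W)\le\ell_j+1_J(j)\big(\varepsilon_m+|A_{j,m}(W)|\big).$$
Otherwise we use $\Gamma_j\le\ell_j+2D_j$. In all cases,
$$\Gamma_j\le\ell_j+1_J(j)\big(\varepsilon_m+|A_{j,m}(W)|\big)+2D_j1_{B_j}+4D_j^2/T.$$

Now sum over $j$ and take expectations. We have $\sum_j\ell_j=\langle v,\Delta\rangle$ and $\mathrm E|A_{j,m}(W)|\le L_m^{-1/2}$. The Cauchy–Schwarz inequality then gives (3.11) with $\omega_T=\kappa+6\sqrt q$. ∎

The last lemma serves for Theorem 2.4. Its first assertion is a continuous form of known results on $0$–$1$ vectors [5, 14]; for lattice paths see also Cohen, Tetali and Yeliussizov [3].

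**Lemma 3.5.** *Let $a_t,b_t>0$. Let $(X_1,\dots,X_N)$ be uniformly distributed on the part of $[-1,1]^N$ where the sums $Q_t=\sum_{i\le t}a_iX_i$ satisfy $|Q_t|\le b_t$ for all $t\le N$. Then $X_1,\dots,X_N,-Q_N$ are NA and centred. Each $Q_t$ has an even density which is nonincreasing on $[0,\infty)$. Moreover, with*
$$q_j=\sum_{t=j}^N\mathrm P(|Q_t|>b_t-2a_j),$$
*we have, for $i\ne j$,*
$$|Cov(X_i,X_j)|\le q_j,\qquad0\le\tfrac13-Var\,X_j\le q_j.\tag{3.12}$$

*Proof.* Consider a family of sets of coordinates, any two of which are nested or disjoint. Take the uniform law on the $0$–$1$ vectors whose sum over each of these sets lies in a prescribed interval, and whose total sum is fixed. Such a law is built from Bernoulli laws by taking products and reweighting by log-concave functions of the sum. By Pemantle [14, Section 3.2], it has nonpositive pairwise correlations.

This class of laws is closed under conditioning on coordinates. The theorem of Feder and Mihail [5] says that all laws in a class closed under such conditioning are NA, provided each has a constant total sum and nonpositive pairwise correlations. So these laws are NA.

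Take $N+1$ groups of $2R$ coordinates, and let $\xi_t$ be the sum over group $t$ minus $R$. For a fixed integer $u$, impose
$$|\xi_t|\le ua_t,\qquad|\xi_1+\dots+\xi_t|\le ub_t\quad(t\le N),\qquad\xi_1+\dots+\xi_{N+1}=0.$$
The $\xi_t$ are NA. As $R\to\infty$, we have $\binom{2R}{R+i}/\binom{2R}R\to1$ for each $i$, so their law tends to the uniform law on the integer solutions. Dividing by $u$ and letting $u\to\infty$ proves negative association.

The vector $(X_1,\dots,X_N)$ is uniform on a symmetric convex body. By the Brunn–Minkowski inequality, each nonzero linear form in it has an even density which is nonincreasing on $[0,\infty)$. In particular $Var\,X_j\le1/3$.

Given the other coordinates, $X_j$ is uniform on a subinterval of $[-1,1]$. This is the whole interval unless $|Q_t|>b_t-2a_j$ for some $t\ge j$. So, outside an event of probability at most $q_j$, its conditional mean is $0$ and its conditional second moment is $1/3$. This gives (3.12). ∎

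*Proof of Theorem 2.1.* Suppose the theorem fails for some $\eta$. Then (2.2) fails along a succession of sequences and pairs $(n,x)$ with $x\to\infty$ and $x^2/g(n)\to0$, with $M,K,g$ fixed and $\sigma$ bounded below. Along it, Lemma 3.2 gives
$$x^{-2}\log\mathrm E\exp\{txS_n/(\sigma\sqrt n)\}\to t^2/2\qquad\text{for every real }t.$$
The Gärtner–Ellis theorem [4, Theorem 2.3.6] then gives $x^{-2}\log\mathrm P(S_n\ge x\sigma\sqrt n)\to-1/2$, a contradiction. ∎

*Proof of Theorem 2.2.* We use the sequence (3.9). By (3.10) we can choose $\delta\in(0,1)$ and $T$ such that $\sigma\ge1/2$ and
$$\sqrt{2B}\,(\delta+\omega_T)+72B/T\le1/4.$$
Since $L_{m+1}/L_m\to1$, there is $m=m(n)$ with $L_m\sim\delta^2n/4$. Take $J=\{1,\dots,n\}$ in Lemma 3.4. The coordinates $v_i$ have modulus at most one, and vanish unless $-L_m<i\le0$ or $n-L_m<i\le n$. Hence $\|v\|_2\le\sqrt{2L_m}\le\delta\sqrt n$ for large $n$.

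Suppose that $0<x\le\sqrt n$ and $\mathrm P(S_n\ge x\sigma\sqrt n)=e^{-H}$ with $H<Bx^2$. Dividing (3.11) by $\sqrt n$ gives
$$x/2\le x/4+\sqrt n\,\big(\varepsilon_m+L_m^{-1/2}\big).$$
We have $g(L_m)\le g(n)$ and $\log m\le2\log\log n$. By (2.1), the last term is therefore at most $C_1\sqrt{g(n)}$ for a constant $C_1$. Thus $x\le4C_1\sqrt{g(n)}$, and (2.3) holds with $C=5C_1$. ∎

*Proof of Theorem 2.3.* (a) Fix $\epsilon\in(0,1/4)$ with $(1-2\epsilon)(\lambda-1)>\beta/2$. Put
$$r=\lfloor n^\epsilon\rfloor,\qquad q=\lfloor n^{1-2\epsilon}\rfloor,\qquad p=\lfloor n/r\rfloor-q.$$
Choose $r$ blocks of length $p$ in $\{1,\dots,n\}$, separated by gaps of length $q$. At most $2n^{1-\epsilon}$ indices are left over. Let $Q$ be the total of the block sums, divided by $\sigma\sqrt n$. Define $Q^*$ in the same way from independent copies of the block sums. Then, for some $\epsilon'>0$,
$$Var\,Q^*=1+O(n^{-\epsilon'}),\qquad0\le Var\,Q^*-Var\,Q\le\frac2{\sigma^2}\sum_{k>q}|c(k)|=O(q^{1-\lambda}).$$

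Shao's comparison theorem [16] states that a convex function of a sum of NA variables has expectation no larger than for independent copies of the summands. Apply it to $y\mapsto\frac12\|\psi''\|_\infty y^2\pm\psi(y)$, where $\psi$ has a bounded second derivative. We obtain
$$|\mathrm E\psi(Q)-\mathrm E\psi(Q^*)|\le\tfrac12\|\psi''\|_\infty(Var\,Q^*-Var\,Q).$$

Let $h=1/\log n$. Take for $\psi$ smooth step functions rising over an interval of length $h$, and bound the leftover sum by means of (3.2). This gives
$$\mathrm P(Q^*\ge x+2h)-e_n\le\mathrm P(S_n\ge x\sigma\sqrt n)\le\mathrm P(Q^*\ge x-2h)+e_n,$$
where
$$e_n=O(h^{-2}q^{1-\lambda})+2\exp\{-\sigma^2h^2n^\epsilon/4M^2\}.$$
By the choice of $\epsilon$, $e_n=o(1-\Phi(x))$ uniformly in the stated range.

We now use Cramér's theorem in the following form [15, Chapter 3]. Consider $r$ independent centred r.v.'s $\xi_i$ with $\mathrm Ee^{|\xi_i|}$ bounded above and $Var\,\xi_i$ bounded below by fixed positive constants. As $r\to\infty$, the upper tail of their standardized sum at $y$ is $(1+o(1))(1-\Phi(y))$, uniformly for $0\le y\le r^{1/7}$.

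The block sums divided by $\sqrt p$ meet these conditions, by (3.2) and because their variances are at least $\sigma^2$. Since $xh\to0$ and $x^2(Var\,Q^*-1)\to0$ uniformly, both probabilities involving $Q^*$ equal $(1+o(1))(1-\Phi(x))$.

(b) Use (3.9) with $g(t)=(\lambda-1)(1+\log t)$, so that $c(k)=-ae^{1-\lambda}k^{-\lambda}$. Put $\gamma=\sqrt{2(\lambda-1)/\beta}<1$. Fix $\delta\in(0,1/2)$ so small that
$$1-\delta+\delta^2+\delta\gamma(1-\delta)^{-1/2}<1.$$
By (3.10), we can then fix $T$ large and $\eta>0$ small so that
$$(1+\eta)(1-\delta+\delta^2+\omega_T)+\delta\gamma(1-\delta)^{-1/2}<\sigma.\tag{3.13}$$

Choose $m$ with $L_m\sim(1-\delta)n$, and take $J=\{L_m+1,\dots,n\}$. Then $v=1_{\{1,\dots,n\}}-v'$, where $v'$ is supported in $\{1,\dots,n\}$, has sum $|J|$, and has norm at most $|J|L_m^{-1/2}$. Hence
$$\limsup\frac{\|v\|_2^2}n\le1-2\delta+\frac{\delta^2}{1-\delta}\le(1-\delta+\delta^2)^2.$$
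With $x=\sqrt{\beta\log n}$ we also have
$$\frac{|J|(\varepsilon_m+L_m^{-1/2})}{x\sqrt n}\to\delta\gamma(1-\delta)^{-1/2}.$$

Take $y=x\sigma\sqrt n$ in Lemma 3.4, and suppose that $H\le(1+\eta)x^2/2$ for infinitely many $n$. Dividing (3.11) by $x\sqrt n$ and passing to the limit contradicts (3.13). ∎

*Proof of Theorem 2.4.* (a) Apply Lemma 3.5 with $a_t=1$ and
$$b_t=2+\{2t\,(g(t)+7\log t+2)\}^{1/2}.$$
By (3.2), independent uniform variables satisfy all the constraints, for $t\ge1$, with probability at least $1-2e^{-2}\sum t^{-7}>0$. So the laws converge, as $N\to\infty$, to that of a centred NA sequence $(X'_i)$ whose partial sums obey all the constraints.

Put $u(k)=k^{-6}e^{-g(k)}$. Applying (3.2) to the NA variables of Lemma 3.5 gives
$$q_j\le2e^{-2}\sum_{t\ge j}t^{-7}e^{-g(t)}\le u(j).$$
By (3.12), for $i<j$ we have $|Cov(X'_i,X'_j)|\le u(j)\le u(j-i)$, and therefore
$$r_{ij}=u(j-i)+Cov(X'_i,X'_j)\in[0,u(j-i)].$$
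Likewise, the numbers
$$d_i=\Big(\tfrac13-Var\,X'_i\Big)+\sum_{k\ge i}u(k)+\sum_{j\ne i}|Cov(X'_i,X'_j)|$$
are nonnegative and $O(i^{-5})$.

Let $\zeta_{ij}$ and $\zeta_i$ be independent symmetric signs, independent of $X'$. Set
$$X_i=X'_i+\sum_{j>i}\sqrt{r_{ij}}\,\zeta_{ij}-\sum_{1\le j<i}\sqrt{r_{ji}}\,\zeta_{ji}+\sqrt{d_i}\,\zeta_i.$$
This sequence is uniformly bounded and centred. It is NA because each pair $(\zeta_{ij},-\zeta_{ij})$ is NA. Direct calculation gives
$$Cov(X_i,X_{i+k})=-u(k)\quad(k\ge1),\qquad Var\,X_i=\tfrac13+2\sum_{k\ge1}u(k).$$
So (A1)–(A3) hold with $\sigma^2=1/3$, and $c(k)$ is nondecreasing for $k\ge1$. In $S_n$, the terms $\zeta_{ij}$ with $i<j\le n$ cancel. Thus
$$|S_n|\le b_n+\sum_{k\ge1}k\sqrt{u(k)}+\sum_{i\ge1}\sqrt{d_i},$$
and both series converge.

(b) Put $\rho=1-1/n$ and $b=2+\sqrt{(4\lambda+6)n\log n}$, with $n$ so large that $b\le n/2$. Apply Lemma 3.5 on the index set $\{-N,\dots,N\}$, with $a_t=\rho^{-t}$ and $b_t=b\rho^{-t}$. In terms of $Z_t=\rho^tQ_t$, the constraints take the time-homogeneous form
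$$Z_t=\rho Z_{t-1}+X_t,\qquad|Z_t|\le b.$$

We bound the covariances in two ways. First, the monotonicity of the density of $Z_t$, together with (3.2) and $\sum_{k\ge0}\rho^{2k}\le n$, gives for $t\ge j$
$$\mathrm P(|Z_t|>b-2\rho^{t-j})\le\rho^{t-j}\,\mathrm P(|Z_t|>b-2)\le2\rho^{t-j}n^{-2\lambda-3}.$$
Hence $q_j\le2n^{-2\lambda-2}$.

Second, $Cov(X_i,Q_N)\ge0$ by Lemma 3.5. The terms of this covariance with $j\ne i$ are nonpositive, so $|Cov(X_i,X_{i+k})|\le\rho^k$. The geometric mean of the two bounds yields
$$|Cov(X_i,X_{i+k})|\le2n^{-\lambda-1}e^{-k/2n}\le C_\lambda n^{-1}k^{-\lambda},\qquad k\ge1.\tag{3.14}$$

The path $(Z_t)$ has density proportional to $\prod_t\mathcal K(z_{t-1},z_t)$ on $[-b,b]^{2N+1}$, where $z_{-N-1}=0$ and $\mathcal K(z,z')=1\{|z'-\rho z|\le1\}$. Since $b\le n/2$, we have $\mathcal K(z,z')=1$ whenever $|z-z'|\le1/2$. Some iterate of $\mathcal K$ is therefore bounded above and below by positive constants on $[-b,b]^2$.

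By the Jentzsch–Birkhoff theorem [1], there are $\Lambda>0$ and positive bounded functions $\varphi,\psi$ such that the iterates satisfy $\Lambda^{-m}\mathcal K^{(m)}(z,z')\to\varphi(z)\psi(z')$ uniformly. As $N\to\infty$, the law of $(Z_s,\dots,Z_t)$ thus converges to the law with density proportional to
$$\psi(z_s)\prod_{s<i\le t}\mathcal K(z_{i-1},z_i)\,\varphi(z_t).$$

The limiting sequence $X_t=Z_t-\rho Z_{t-1}$ is strictly stationary, centred, NA and bounded by one. It satisfies (3.14) and $Var\,X_t\ge1/3-2n^{-2\lambda-2}$. For large $n$ it follows that $|c(k)|\le k^{-\lambda}$ for all $k\ge1$ and that $\sigma^2\ge1/4$. Finally,
$$|S_n|=\Big|Z_n-Z_0+\frac1n\sum_{t=0}^{n-1}Z_t\Big|\le3b.$$
This completes the proof. ∎

**Remark 3.2.** Theorems 2.1 and 2.3(a) apply also to the lower tail, by a change of sign. The examples in Theorems 2.2 and 2.3(b) concern the upper tail only, while those in Theorem 2.4 are two-sided. We do not know whether a single strictly stationary sequence can satisfy Theorem 2.4(a) when $g(n)=o(n)$. The critical value $\beta=2(\lambda-1)$ in Theorem 2.3 is also left open.

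## 4. Examples

We apply the theorems to the two covariance functions considered in [8] and to an intermediate class. Assumptions (A1) and (A2) are in force, and $\bar S_n=S_n/n$.

**Example 4.1.** Let $c(k)=\rho_0\rho^k$, with $\rho_0<0$ and $0<\rho<1$. Then (A3) holds with $g(t)=\frac12t\log(1/\rho)$. Theorem 2.1 gives
$$\log\mathrm P(\bar S_n\ge\varepsilon_n)\sim-\frac{n\varepsilon_n^2}{2\sigma^2}$$
whenever $0<\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. This is the whole moderate deviation range, with no logarithmic loss. Also, for each sufficiently small fixed $\varepsilon>0$, we have $\mathrm P(\bar S_n\ge\varepsilon)\ge e^{-n\varepsilon^2/\sigma^2}$ for large $n$. So for every such sequence, the factor $r_n$ in the exponent of [8] can be raised to order $n$ and no further.

**Example 4.2.** Let $c(k)=a_0k^{-\lambda}$, with $a_0<0$. By Remark 2.1, necessarily $\lambda>1$. By (3.2), the series $\sum_n\mathrm P(|\bar S_n|\ge\varepsilon_n)$ converges for $\varepsilon_n=2M(\log n/n)^{1/2}$. By Theorem 2.3(a), it diverges whenever $\varepsilon_n=o((\log n/n)^{1/2})$. Thus $(n/\log n)^{1/2}$, the rate that Remark 3.3 of [8] leaves out of reach, is the exact rate of complete convergence for every such sequence.

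The behaviour at the classical constant depends on $\lambda$. If $\lambda>2$, Theorem 2.3(a) shows that
$$\sum_n\mathrm P\big(S_n\ge\sigma\sqrt{2n\log n}\big)$$
always diverges, as it does for independent variables. If $1<\lambda<2$, Theorem 2.3(b) gives a strictly stationary sequence with covariances of this form for which it converges.

**Example 4.3.** Let $|c(k)|=O(k^{-1}e^{-k^\gamma})$, with $0<\gamma<1$. By Theorem 2.1, the Gaussian exponent is correct for $x\to\infty$ with $x=o(n^{\gamma/2})$. By Theorem 2.2, it can fail for a strictly stationary sequence from a constant multiple of $n^{\gamma/2}$ onwards. By Theorems 2.1 and 2.4(a), the smallest possible order of a deterministic bound on $|S_n|$ in this class is $n^{(1+\gamma)/2}$.
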